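# Constant and Minimal Thresholds for Composite Multihypothesis Testing with Controlled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping threshold of the generalized likelihood ratio test (GLRT) is studied in the controlled sensing model of Deshmukh, Bhashyam and Veeravalli. The hypotheses are finite unions of polyhedra, and each control yields observations from a single-parameter exponential family. We show that the critical growth rate of a threshold valid under every control law is $c^*\log\log n$, and we give a geometric formula for $c^*$, which need not be an integer. For two polytopes, a constant threshold is valid under every control law exactly when their projections on each set of coordinates are equal or disjoint. For two polyhedral cones with Gaussian observations, balanced sampling defeats every constant threshold, but unbalanced sampling need not. We characterize the pairs of cones for which some deterministic schedule admits a constant threshold. For these pairs we give a constant-threshold GLRT policy that meets the error constraint and has asymptotically optimal expected delay.

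## I. Introduction

In sequential controlled sensing, a decision maker picks one of several controls at each step, observes its output, and stops once the evidence for one hypothesis is strong enough. With composite hypotheses, the usual measure of evidence is the GLRT statistic, which compares the best-fitting hypothesis with the runner-up. Applications include anomaly detection, identification of the best arms of a bandit, and classification of a signal of unknown amplitude.

Deshmukh, Bhashyam and Veeravalli [1] study hypotheses assembled from convex pieces, which may be lower-dimensional and need not fill the parameter space. Their threshold grows like $\log n$. They point out that the maximization in the numerator of the statistic is an obstacle to a constant threshold. We ask when this obstacle is real, and how fast the threshold must grow when it is.

The answer depends on the position of the hypotheses relative to the coordinate axes, because sampling at unequal rates stretches the parameter space along those axes. A controller can harm the test by collecting separate iterated-logarithm excursions on several groups of controls. It can also protect the test by making two hypotheses look alike where they touch, so that noise raises both likelihoods equally. We compute the size of the first effect and determine when a deterministic schedule can achieve the second for two cones.

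### A. Related Work

Chernoff [2] introduced the sequential design of experiments. Garivier and Kaufmann [3] gave an asymptotically optimal policy for best arm identification, which was extended to general hypotheses in [1] and by Degenne and Koolen [4]. Degenne and Serré [5] recently found the optimal first-order delay in general dominated models.

Without control, Schwarz [6] and Li et al. [7] used constant thresholds for separated hypotheses. For hypotheses that touch, the law of the iterated logarithm intervenes; see Farrell [8] and, for a nonparametric statistic, Ram and Ramdas [9]. Chernoff [10] described the limit law of the likelihood ratio through tangent cones. Our local models extend that idea to unequal scalings of the axes.

Under adaptive sampling, Magureanu et al. [11] bounded sums of empirical divergences by peeling. The closest work to ours is that of Kaufmann and Koolen [12]. Their thresholds hold under every control law. For general exponential families they charge $3\log(1+\log n)$ per control, and the number of controls can be replaced by a "rank" of the problem. These are upper bounds, and to our knowledge the exact coefficient for general polyhedral hypotheses was not known. Our Appendix C combines the peeling of [11] with a weighting of scales as in [12]. The use of adaptive sampling to capture an iterated-logarithm excursion appears in Khamaru et al. [13].

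Vaidhiyan and Sundaresan [14] and Prabhu et al. [15] obtain constant thresholds by averaging the numerator over a prior. We keep the GLRT statistic unchanged.

### B. Paper Outline

Section II sets up the model. Section III defines $c^*$ and states the lower bound. Section IV states the remaining results with applications. Section V describes the constant-threshold policy, and Section VI evaluates $c^*$ for the numerical example of [1]. The proofs are in Appendices A, B and C.

## II. Problem Model

### A. Single parameter exponential family

Control $u\in\mathcal U=\{1,\dots,d\}$ has an exponential family with statistic $T_u$ and log-partition function $A_u$. Its natural parameter lies in an open interval $\Psi_u$ on which $\ddot A_u>0$. The KL-divergence is
$$D_u(s\|t)=A_u(t)-A_u(s)-\dot A_u(s)(t-s).$$
*Gaussian* means $\Psi_u=\mathbb R$ and $A_u(t)=t^2/2$ for all $u$. Other known variances reduce to this case by rescaling.

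### B. Problem setup

Let $\Omega=\prod_u\Psi_u$. The hypotheses are nonempty sets $\Theta_1,\dots,\Theta_M$, $M\ge2$, whose points are called states. We assume:

1. Each closure $\bar\Theta_m$ is a finite union of polyhedra contained in $\Omega$, called *pieces*.
2. No point of $\Theta_m$ lies in the closure of another hypothesis.

We write $|\cdot|$ for the Euclidean norm, $\Delta(z,P)$ for the distance from $z$ to $P$, and $a\circ z$ for the coordinatewise product. A subscript $S\subset\mathcal U$ denotes projection on the coordinates in $S$.

Each control has its own independent i.i.d. sequence of observations. A control law uses the past to decide which sequence to read next. At time $n$, let $N_u$ be the number of observations read from $u$, and let $G_u$ be the sum of $T_u-\dot A_u(\theta_u)$ over them, where $\theta$ is the true state. The log-likelihood ratio of $\theta$ to $\lambda$ is
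$$f(\lambda)=\sum_u f_u(\lambda_u),\qquad f_u(t)=N_uD_u(\theta_u\|t)-(t-\theta_u)G_u .$$
Put $R_m=\inf_{\Theta_m}f$ and $E_u=-\inf_{\Psi_u}f_u$. The GLRT statistic of [1] for hypothesis $j$ is
$$Z_j(n)=\min_{m\ne j}R_m-R_j ,$$
which does not depend on $\theta$. If $\theta\in\Theta_i$ and $j\neq i$, then $R_i\le0$ and
$$Z_j\le R_i-R_j\le\sum_uE_u. \tag{1}$$
The test with threshold $\beta(n)$ stops when some $Z_j(n)\ge\beta(n)$ and declares a maximizing $j$. Throughout, $L=|\log\alpha|$ and $\ell(n)=\log(1+\log n)$.

**Definition 1 ($\alpha$-safe threshold).** A threshold is *$\alpha$-safe* for a control law at $\theta\in\Theta_i$ if
$$\mathbb P_\theta[\,Z_j(n)\ge\beta(n)\text{ for some }n\text{ and some }j\ne i\,]\le\alpha.$$

This is the property through which errors are controlled in [1], [3] and [12]. As in [1], a policy is *$\bar\alpha$-correct* if at every state it stops almost surely and errs with probability at most $\alpha$.

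## III. Lower bound

Limits of sets are taken in the Painlevé–Kuratowski sense, which is equivalent to pointwise convergence of distance functions [16, Ch. 4]. A limit may be empty.

**Definition 2 (Local model).** Let $\theta^k\in\bar\Theta_i$ converge to $\theta$, and let $J\subset\mathcal U$. Let $a^k_u\to\infty$ for $u\in J$ and $a^k_u=1$ for $u\notin J$. Suppose that
$$a^k\circ(\bar\Theta_m-\theta^k)\to C_m\quad\text{for every }m.$$
Then $(i,\theta,J,C_1,\dots,C_M)$ is a *local model*. A nonempty set $B\subset J$ is a *block* if multiplying the coordinates in $B$ by any common positive factor leaves every $C_m$ unchanged.

A *configuration* consists of a local model together with:

- disjoint blocks $B_1,\dots,B_r$;
- a vector $x\in\mathbb R^d$ that vanishes outside these blocks and has $|x_{B_b}|\le1$ for each $b$;
- weights $w_u\ge0$ for $u\notin J$, and an index $j\ne i$.

With $\inf\emptyset=\infty$, set
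$$\rho_m=\inf_{z\in C_m}\Big\{\sum_{u\in J}(z_u-x_u)^2+\sum_{u\notin J}w_uD_u(\theta_u\|\theta_u+z_u)\Big\}.$$
The *gap* of the configuration is $\min_{m\ne j}\rho_m-\rho_j$. Define
$$c^*=\sup_{\text{configurations}}\Big(\min_{m\ne j}\rho_m-\rho_j\Big)^+. \tag{2}$$
Since $0\in C_i$, we have $c^*\le d$. Call a configuration *confusable* if $w=0$ and $C_j$ contains a point that vanishes on $J$.

**Theorem 1.** *Let $0\le c<c^*$. There is a bounded set of states on which, for every $b\in\mathbb R$ and $\alpha<1$, the threshold $c\,\ell(n)+b$ fails to be $\alpha$-safe for some control law. If a confusable configuration has gap greater than $c$, then the supremum of the error probability of the stopped test, over laws and states, is at least $1/2$.*

The formula can be read as follows. The number $a_u$ is the resolution at which control $u$ sees the parameter space. The resolution of a block can change without changing the picture. The controller can therefore sample one block until its noise makes the excursion $x_B$, leave it there, and turn to the next block. The weights $w$ record the option of spending $O(\log\log n)$ observations on the remaining controls.

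## IV. Overview of results

**Theorem 2 (The coefficient $c^*$ is sharp).** *Let $c>c^*$ and let $\mathcal C$ be a bounded set of states. There is $b<\infty$ such that, for every $\alpha\in(0,1)$, the threshold*
$$\beta(n)=c\,\ell(n)+b(1+L)$$
*is $\alpha$-safe on $\mathcal C$ for every control law. If the observations are Gaussian and the pieces are cones, $\mathcal C$ may be the set of all states.*

The minimum of two $\alpha/2$-safe thresholds is $\alpha$-safe. Taking the minimum with the threshold of [12] therefore gives this growth rate with no loss in first-order delay as $\alpha\to0$.

**Theorem 3 (Constant threshold for every law).** *Let $M=2$, and let $P=\bar\Theta_1$ and $Q=\bar\Theta_2$ be bounded polyhedra. If $P_S$ and $Q_S$ are equal or disjoint for every $S\subset\mathcal U$, then for some $b$ the constant $b(1+L)$ is $\alpha$-safe for all $\alpha$, laws and states. Otherwise $c^*>0$, and every constant threshold has worst-case error probability at least $1/2$.*

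Thus even a positive distance between the hypotheses does not suffice when the law is arbitrary. When the law can be chosen, a constant can work for hypotheses that touch.

A *schedule* is a deterministic sequence of controls in which each control occurs infinitely often. For an ordered partition $B_1,\dots,B_r$ of $\mathcal U$, let $S_k=B_1\cup\dots\cup B_k$ and define the fibres
$$P_k(y)=\{\lambda_{B_k}:\lambda\in P,\ \lambda_{S_{k-1}}=y\}.$$
For $k=1$ the only fibre is $P_{B_1}$. The partition *aligns* $P$ and $Q$ if $P_k(y)$ and $Q_k(y)$ are equal or disjoint for all $k$ and $y$.

For $\theta\in\Theta_i$, let
$$D^*(\theta)=\max_q\ \min_{m\ne i}\ \inf_{\lambda\in\Theta_m}\sum_uq_uD_u(\theta_u\|\lambda_u),$$
where $q$ ranges over probability vectors. By [1, Lemma 1], $\bar\alpha$-correct policies satisfy $\liminf_{\alpha\to0}\mathbb E_\theta[\tau]/L\ge1/D^*(\theta)$, where $\tau$ is the stopping time.

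**Theorem 4 (Constant threshold for a chosen law).** *Let the observations be Gaussian and let each $\bar\Theta_m$ be a polyhedral cone.*

*(a) If $M=2$ and no ordered partition aligns the two cones, then for every schedule and constant threshold the supremum of the error probability is at least $1/2$.*

*(b) Suppose that one ordered partition aligns every pair of cones. Then there are a schedule and a constant $C_0$ such that the GLRT with threshold $L+C_0\log(2+L)$ is $\bar\alpha$-correct for every $\alpha$. The policy of Section V, which has the same threshold, is $\bar\alpha$-correct and satisfies, at every state,*
$$\lim_{\alpha\to0}\frac{\mathbb E_\theta[\tau]}{L}=\frac1{D^*(\theta)}.$$

We now give three applications, with $\Psi_u=\mathbb R$. The values of $c^*$ are proved in Appendix A, and all the lower bounds come from confusable configurations.

1. **Signal of unknown amplitude.** Let $\Theta_1=\{tv:t>0\}$ and $\Theta_2=\{tv':t>0\}$, where $v,v'$ have positive entries and are not proportional. Let $\varrho=\max_u(v'_u/v_u)/\min_u(v'_u/v_u)$. Then
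$$c^*=\frac{\varrho-1}{\varrho+1},$$
so every value in $(0,1)$ occurs. Yet the partition $(\{1\},\{2,\dots,d\})$ aligns the rays, so Gaussian observations admit an optimal constant-threshold policy. The same partition aligns any nonzero cones that meet only at the origin and have $\lambda_1>0$ elsewhere.

2. **Anomaly detection.** Suppose that one of $d\ge3$ parameters differs from the common value of the rest. Then $c^*=1$ for every $d$.

3. **Best-$K$ arms identification.** Here too $c^*=1$, for all $1\le K<d$.

Our results do not cover curved pieces or decide the boundary case $c=c^*$ in general. Theorem 4(a) concerns deterministic schedules only, and we do not compute $b$ or $C_0$.

## V. Proposed policy

We work under the assumptions of Theorem 4(b), with aligning partition $B_1,\dots,B_r$. Let $\Lambda=2+L$.

### A. Stopping time
$$\tau=\inf\{n:\max_jZ_j(n)\ge\beta\},\qquad\beta=L+C_0\log\Lambda .$$

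### B. Decision

Declare the index $j$ that maximizes $Z_j(\tau)$.

### C. Control Law

To *raise* a control to $N$ means to sample it until it has at least $N$ observations.

1. Raise every control to $m_0=\lceil\sqrt\Lambda\rceil$. Let $\theta^*$ be the vector of sample means and $\hat r$ the nearest hypothesis. Choose a probability vector $q$ that maximizes $\min_{m\ne\hat r}\inf_{\lambda\in\Theta_m}\sum_uq_u(\theta^*_u-\lambda_u)^2$.
2. For $s=1,\dots,\lceil\Lambda^2\rceil$, raise each control $u$ to $sq_u$.
3. In rounds $t=1,2,\dots$, raise each control in $B_k$ to $t^{\,r+1-k}$.

The first two stages form a pilot design in the manner of Kiefer and Sacks [17], and they determine the asymptotic delay. The third stage protects against states very close to the points of contact. Used alone, it is the schedule of Theorem 4(b).

## VI. Numerical results

We evaluate (2) exactly for the Gaussian example of [1], taking the interiors of the following boxes as hypotheses.

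| | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ | $\theta_5$ |
|---|---|---|---|---|---|
| $\Theta_1$ | $[0,2]$ | $[1,3]$ | $[2,4]$ | $[3,5]$ | $[4,6]$ |
| $\Theta_2$ | $[0,2]$ | $[-2,0]$ | $[4,6]$ | $[3,5]$ | $[7,9]$ |
| $\Theta_3$ | $[-2,0]$ | $[1,3]$ | $[2,4]$ | $[5,7]$ | $[2,5]$ |
| $\Theta_4$ | $[-2,0]$ | $[3,5]$ | $[0,2]$ | $[3,5]$ | $[4,6]$ |

Every nonempty $C_m$ is a product of intervals. If $C_j\neq\emptyset$, then $\rho_i-\rho_j$ is a sum of five terms, each at most $1$. A term vanishes when the two boxes have the same interval in that coordinate. It is nonpositive when their intervals are disjoint, since that coordinate then lies outside $J$. Every pair of boxes has a coordinate of one of these two kinds, so $c^*\le4$.

For the reverse bound take $i=4$, $j=3$, $\theta^k=(-1,3,2,5,4)$ and $a^k_u=k$. Then $C_1=C_2=\emptyset$ and every singleton is a block. The vector $x=(0,-1,1,1,-1)$ gives $\rho_3=0$ and $\rho_4=4$. Hence $c^*=4$.

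## Appendix A

Hoffman's theorem [18] bounds the distance to a nonempty set $\{\lambda:F\lambda\le g\}$ by a constant, depending only on $F$, times the largest violation of a constraint. We use two instances of it.

**Lemma 1.** *For polyhedra $P,Q$ there is $H<\infty$ such that, for all $p\in P$ and $S\subset\mathcal U$:*

*(a) for each $y\in P_S$ there is $p'\in P$ with $p'_S=y$ and $|p'-p|\le H|y-p_S|$;*

*(b) if $P\cap Q\ne\emptyset$, then $\Delta(p,P\cap Q)\le H\Delta(p,Q)$.*

The next lemma describes a polyhedron in a way that survives every rescaling. It uses the idea of sign-conformal decomposition [19].

**Lemma 2.** *Each nonempty polyhedron $P$ has a finite list of inequalities $\xi\cdot\lambda\le\gamma$, $\xi\ne0$, such that for all $\theta$, $z$ and positive $a$, the sup-norm distance from $z$ to $a\circ(P-\theta)$ is*
$$\max_{(\xi,\gamma)}\left(\frac{\xi/a}{\|\xi/a\|_1}\cdot z-\frac{\gamma-\xi\cdot\theta}{\|\xi/a\|_1}\right)^+. \tag{3}$$
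*If $P$ is a cone, we may take every $\gamma=0$.*

*Proof.* By Farkas' lemma, the pairs $(\xi,\gamma)$ valid on $P$ form a polyhedral cone. Intersect it with each closed orthant in $\xi$, and list finitely many generators of each intersection. Generators with $\xi=0$ have $\gamma\ge0$ and can be discarded. If $P$ is a cone, the others can be chosen with $\gamma=0$.

The distance is at most $t$ exactly when $P$ meets the box with centre $\theta+z/a$ and half-widths $t/a_u$. By separation, this holds exactly when
$$\xi\cdot(\theta+z/a)-t\|\xi/a\|_1\le\gamma$$
for all valid pairs. On each orthant this condition is linear in $(\xi,\gamma)$, so it suffices to check the generators. ∎

Given any sequence $(\theta^k,a^k)$, pass to a subsequence on which the two fractions in (3) converge to $\xi^\infty$ and $\gamma^\infty\in[-\infty,\infty]$. The rescaled piece then converges to
$$\{z:\xi^\infty\cdot z\le\gamma^\infty\text{ for every listed inequality}\}. \tag{4}$$
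In particular, each $C_m$ is a finite union of polyhedra.

**Lemma 3.** *Let $(\theta^k,a^k)$ generate a local model and let $h_k\to\infty$. Suppose that data at the states $\theta^k$ satisfy*
$$\frac{N_u\ddot A_u(\theta_u)}{2h_k(a^k_u)^2}\to1,\quad\frac{G_u}{2h_ka^k_u}\to x_u\quad(u\in J),\qquad\frac{N_u}{h_k}\to w_u,\quad\frac{E_u}{h_k}\to0\quad(u\notin J),$$
*with finite limits. Then $E_u/h_k\to x_u^2$ for $u\in J$, and $R_m/h_k\to\rho_m-|x_J|^2$ for every $m$.*

*Proof.* Let $\phi^k_u(z)=f_u(\theta^k_u+z/a^k_u)/h_k$. For $u\in J$, these convex functions converge locally uniformly to $z^2-2x_uz$ by Taylor's theorem. Their minima therefore converge to $-x_u^2$.

For $u\notin J$, we have $E_u\ge s|G_u|-O(N_us^2)$ for all small $s>0$, so $G_u/h_k\to0$. Hence $\phi^k_u(z)\to w_uD_u(\theta_u\|\theta_u+z)$ locally uniformly. Approximating a point of $C_m$ by rescaled points of $\bar\Theta_m$ gives the upper limit for $R_m/h_k$.

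For the lower limit, take a subsequence on which $R_m/h_k$ is bounded above, with near-minimizers $\lambda^k=\theta^k+z^k/a^k$ in one fixed piece. Let $S=J\cup\{u\notin J:w_u>0\}$. All the $\phi^k_u$ are uniformly bounded below. Those with $u\in S$ grow at least linearly, uniformly in large $k$, by convexity. Thus $z^k_S$ is bounded.

The coordinates outside $S$ contribute at least $-o(1)$, so we may drop their terms. By Lemma 1(a), we can then alter these coordinates to make $\lambda^k$ bounded within the piece. Any resulting limit point of $z^k$ lies in $C_m$, which gives the lower limit. ∎

**Proof of the values in Section IV.** In these examples each $C_m$ is convex. If $B$ is a block and $(z_B,z')\in C_m$, then $(tz_B,z')\in C_m$ for all $t\ge0$, so $(z_B,0)$ is a recession direction. Hence a nonempty $C_m$ factors as $C_{m,0}\times\prod_bC_{m,b}$, with a cone $C_{m,b}$ on each block. As $0\in C_i$, when $C_j\neq\emptyset$ the gap is at most
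$$\sum_b\big[\Delta(x_{B_b},C_{i,b})^2-\Delta(x_{B_b},C_{j,b})^2\big]. \tag{5}$$

*Unknown amplitude.* The rescaled rays have a common apex, so $C_i$ and $C_j$ are both rays or both lines. Their unit directions $e,e'$ have the same support, which must lie within one factor. Thus (5) has at most one nonzero term.

Cassels' inequality [20] states that two positive vectors whose coordinate ratios vary by a factor $\varrho$ make an angle $\varphi$ with $\cos\varphi\ge2\sqrt\varrho/(1+\varrho)$. Hence $\sin\varphi\le(\varrho-1)/(\varrho+1)$ for $e,e'$. For lines, the term in (5) is $(x\cdot e')^2-(x\cdot e)^2$, whose maximum on the unit ball is $\sin\varphi$. For rays it is $(x\cdot e')_+^2-(x\cdot e)_+^2$. The same bound holds, because $x\cdot e<0$ implies $x\cdot e'\le\sin\varphi$.

Conversely, take $\theta^k=0$, $a^k=ka$ and the block $\mathcal U$. The unit vector at angles $\pi/4-\varphi/2$ from $e'$ and $\pi/4+\varphi/2$ from $e$ has gap $\sin\varphi$. Equality in Cassels' inequality is approached by concentrating $a$ on the two coordinates with extreme ratios, with $a_u^2v_uv'_u$ equal on both.

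*Anomaly detection.* The direction spaces of $C_i$ and $C_j$ are planes that share the limiting direction of $a^k\circ(1,\dots,1)$. Their intersection has codimension at most one in each. So $C_{j,b}\not\subset C_{i,b}$ for at most one block, and (5) is at most $1$.

For equality take $\theta^k=0$, $a^k_j=k$ and $a^k_u=k^2$ for $u\ne j$. Then $z_j$ is free on $C_j$ and vanishes on every other $C_m$. The block $\{j\}$ with $x_j=1$ has gap $1$.

*Best-$K$ arms.* The sets $C_m$ cover $\mathbb R^d$, so a positive gap forces $x$ into the interior of $C_j$. The origin is not interior to $C_j$, since each rescaled copy of $\bar\Theta_j$ lies in a half-space through $0$. Hence some $C_{j,b}$ is a proper cone. Setting $x_{B_b}$ to zero gives a boundary point of $C_j$, which lies in another $C_m$. So the gap is at most $1$.

For equality take $a^k_u=k$ at a point whose only tie is between ranks $K$ and $K+1$. The nonempty limits are two complementary half-spaces, and a unit normal has gap $1$. ∎

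## Appendix B

### Proof of Theorem 1

Choose a configuration with gap greater than $c$. By continuity in $x$, we may assume $|x_B|<1$ on every block.

*Step 1: a polynomial rate of approximation.* For $\epsilon\in(0,1)$, consider pairs $(\theta',a)$ with $\theta'\in\bar\Theta_i$, $|\theta'-\theta|<\epsilon$, $a_u>1/\epsilon$ on $J$, $a_u=1$ off $J$, and
$$\big|1\wedge\Delta(z,a\circ(\bar\Theta_m-\theta'))-1\wedge\Delta(z,C_m)\big|<\epsilon\quad\text{for all }m\text{ and }|z|\le1/\epsilon. \tag{6}$$
Such pairs exist, because distance functions converge locally uniformly.

By (4) and the Tarski–Seidenberg theorem, the infimum of $\max_ua_u$ over these pairs is a semialgebraic function of $1/\epsilon$. Semialgebraic functions of one variable grow at most polynomially [21, Sec. 2.6]. So for some $p$ and all small $\epsilon$, there is such a pair $(\theta^\epsilon,a)$ with $\max_ua_u\le\epsilon^{-p}$. The inequalities involving $\theta'$ are strict, so we may take $\theta^\epsilon\in\Theta_i$.

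Now multiply $a$ on each block by any factor in $[1,\epsilon^{-1/2}]$. This dilation fixes each $C_m$ and stretches distances by at most $\epsilon^{-1/2}$, while its inverse does not increase norms. By (6), the rescaled hypotheses still converge to the $C_m$ as $\epsilon\to0$, whatever factors are used.

*Step 2: the control law.* Put
$$h=\log\log(1/\epsilon),\qquad T=\Big\lfloor\frac{e^h}{2\log h}\Big\rfloor,\qquad n_{u,t}=\Big\lceil\frac{2h\,a_u^2h^{2t}}{\ddot A_u(\theta_u)}\Big\rceil .$$
Note that $h^T\le\epsilon^{-1/2}$. Let $X_{u,t}$ be $G_u/(2ha_uh^t)$ after $n_{u,t}$ observations, with $G_u$ centred at $\theta^\epsilon$.

Take $\lfloor w_uh\rfloor$ observations from each $u\notin J$, and $n_{u,0}$ from each $u\in J$ outside the blocks. Then treat the blocks in turn. For $t=1,\dots,T$, raise each control of the current block $B$ to $n_{u,t}$. Leave the block as soon as $|X_{u,t}-x_u|\le3/h$ for all $u\in B$.

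*Step 3: the law succeeds.* The variables $Y_{u,t}=X_{u,t}-X_{u,t-1}/h$ are independent. Under $\theta^\epsilon$, both $X_{u,t}$ and $Y_{u,t}$ are centred with variance $(1+o(1))/(2h)$. Each is a sum of at least $\epsilon^{-2}$ i.i.d. terms for small $\epsilon$. The Berry–Esseen error is thus $O(\epsilon)=O(\exp(-e^h))$, and uniformly in $t$,
$$\mathbb P[\,|Y_{u,t}-x_u|\le1/h\text{ for all }u\in B\,]\ge e^{-h|x_B|^2-o(h)},\qquad\mathbb P[\,|X_{u,t}|>2\,]\le e^{-4h+o(h)}.$$
Since $T=e^{h-o(h)}$ and $|x_B|<1$, every block meets its target with probability tending to one.

With probability tending to one, we also have $|X_{u,0}|\le h^{-1/4}$ for the remaining $u\in J$, by Chebyshev's inequality. Likewise $E_u\le\sqrt h$ for $u\notin J$, by Lemma 4(b) in Appendix C.

Along any sequence of such outcomes, Step 1 and Lemma 3 show that the final value of $Z_j/h$ tends to the gap. The final time satisfies $n\le\epsilon^{-2p-2}$, so $\ell(n)\le h+O(1)$. Hence $Z_j(n)\ge c\,\ell(n)+b$ with probability tending to one.

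*Step 4: the stopped test.* If the configuration is confusable, (6) gives $\theta'\in\Theta_j$ with $|\theta'_u-\theta^\epsilon_u|\le2\epsilon/a_u$ on $J$. Only controls in $J$ are sampled, each at most $n_{u,T}$ times. The KL-divergence between the two laws of these observations is $O(h\epsilon)\to0$. The test stops within these observations with probability tending to one, and no decision is correct at both states. The two error probabilities therefore sum to at least $1-o(1)$. ∎

### Proof of Theorem 2

Choose $\eta\in(0,1]$ with $c'=c/(1+\eta)>c^*$. For a state $\theta$, let $\mathcal N$ consist of $1$ and the numbers $(\gamma-\xi\cdot\theta)^{-2}$, over all inequalities of all pieces in Lemma 2 with $\gamma\ne\xi\cdot\theta$. Apply Lemma 4 with this set, whose size is bounded independently of $\theta$.

Suppose no $b$ works. Then for each $k$ there are a level $\alpha$, a state $\theta^k\in\mathcal C\cap\Theta_i$, an index $j\ne i$, and data at some time $n$ that satisfy the inequalities of Lemma 4 and have
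$$Z_j\ge c'h_k,\qquad h_k=(1+\eta)\ell(n)+k(1+L). \tag{7}$$
Here $h_k\to\infty$ and $L/h_k\to0$.

Pass to a subsequence on which $i,j$ are fixed, $\theta^k\to\theta$, and $N_u/h_k\to w_u\in[0,\infty]$. Let $J=\{u:w_u=\infty\}$. Set $a^k_u=(N_u\ddot A_u(\theta_u)/2h_k)^{1/2}$ on $J$ and $a^k_u=1$ elsewhere. Along a further subsequence, all ratios $a^k_u/a^k_v$ converge in $[0,\infty]$, and every piece converges as in (4).

Divide $J$ into classes within which these ratios have finite positive limits. By (3), the support of each $\xi^\infty$ lies either in $J^c$ or in a single class. Call a class *pinned* if it contains the support of some $\xi^\infty$ with $0<|\gamma^\infty|<\infty$. Every inequality supported in an unpinned class has $\gamma^\infty\in\{0,\pm\infty\}$, so each unpinned class is a block.

For $u$ in a pinned class, $a^k_u|\gamma-\xi\cdot\theta^k|$ stays between positive constants. Thus $N_u/\nu$ is of order $h_k$ for some $\nu\in\mathcal N$. For $u\notin J$, we have $N_u=O(h_k)$ and can use $\nu=1$. In both cases Lemma 4(b) gives $E_u=o(h_k)$. For an unpinned class $B$, Lemma 4(a) gives
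$$\limsup_k\frac1{h_k}\sum_{u\in B}E_u\le1.$$

For $u\in J$, evaluating $f_u$ at $\theta^k_u\pm1/a^k_u$ now shows that $G_u/(2h_ka^k_u)$ is bounded. Pass to a limit $x_u$. By Lemma 3, $x$ vanishes on the pinned classes and has norm at most one on each unpinned class. We have obtained a configuration, and $Z_j/h_k$ converges to its gap. This is at most $c^*<c'$, contradicting (7).

For Gaussian cones, first replace $(\theta^k,N,G)$ by $(\theta^k/t_k,\,t_k^2N,\,t_kG)$, where $\theta^k/t_k\to0$ and $t_k^2/h_k\to\infty$. This preserves every $R_m$, every $E_u$ and the ratios of counts. It also preserves $N_u(\gamma-\xi\cdot\theta^k)^2$, since $\gamma=0$. Controls outside $J$ now eventually have $N_u=E_u=0$. The argument goes through with Lemma 4 applied to the original data. ∎

### Proof of Theorem 3

*Necessity.* Suppose $P_S$ and $Q_S$ meet and, say, $Q_S\not\subset P_S$. Follow a segment in $Q_S$ from a common point until it leaves $P_S$. This gives $y\in P_S\cap Q_S$ and a unit vector $v$ that is a feasible direction at $y$ for $Q_S$ but not for $P_S$.

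Take $\theta^k=\theta\in P$ with $\theta_S=y$, and put $J=S$, $a^k_u=k$ on $S$, and $w=0$. By (4), $S$ is a block. Since $Q$ is compact, $(C_2)_S$ contains $0$ and $v$. The set $(C_1)_S$ lies in the cone of feasible directions of $P_S$, which is closed and omits $v$. So $x_S=v$ gives a confusable configuration with positive gap, and Theorem 1 applies.

*Sufficiency.* We use the sup norm here, also in Lemma 1. Let $W$ be the diameter of $P\cup Q$. On its coordinate ranges,
$$c_1(t-s)^2\le D_u(s\|t)\le c_2(t-s)^2$$
for some $c_1,c_2>0$. Choose $\delta_d>0$ below the distance between every disjoint pair $P_S,Q_S$. These pairs include $P,Q$ themselves, since $P\neq Q$. Put $\delta_{k-1}=\mu\delta_k$, where $0<\mu\le1$ and $dc_2H^2\mu^2\le c_1/2$. Let $\epsilon=c_1\delta_1^2/(2dW)$.

By symmetry, assume $\theta\in P$. Choose $s>0$, uniformly in $\theta$ and $u$, with $D_u(\theta_u\|\theta_u\pm s)\le\epsilon s$. Apply Ville's inequality to the likelihood ratios of $\theta_u\pm s$. With probability at least $1-\alpha$, for all controls and times,
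$$|G_u|\le\epsilon N_u+s^{-1}\log(2d/\alpha).$$

Fix a time and label the controls so that $N_1\ge\dots\ge N_d$. Given $\lambda\in Q$, let $k$ be the first index with $|\lambda_k-\theta_k|\ge\delta_k$. It exists because $|\lambda-\theta|>\delta_d$.

For $S=\{1,\dots,k-1\}$ we have $|\lambda_S-\theta_S|\le\delta_{k-1}$, which forces $P_S=Q_S$. By Lemma 1(a), some $\lambda'\in P$ has $\lambda'_S=\lambda_S$ and $|\lambda'-\theta|\le H\delta_{k-1}$. The terms in $S$ cancel, so
$$f(\lambda')-f(\lambda)\le N_k\big(dc_2H^2\delta_{k-1}^2-c_1\delta_k^2+dW\epsilon\big)+dWs^{-1}\log(2d/\alpha).$$
The coefficient of $N_k$ is nonpositive. Hence $Z_2\le dWs^{-1}\log(2d/\alpha)$ at all times. ∎

### Proof of Theorem 4(a)

*Step 1: a partition from the schedule.* Call an ordered partition *realized* if there is a sequence of windows $[s,s+W]\subset[0,\infty)$, with $W\to\infty$, having the following property. For each $k$, every control in $B_k$ reaches $e^{s+W}$ observations before any control in $B_{k+1}$ reaches $e^s$.

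The partition with one part is realized. Choose a realized partition with the most parts, and clip the values $\log N_u(n)$ to its windows. Within each part, the clipped values differ by at most a constant, uniformly over times and windows. Otherwise, along a subsequence, some part would split into two fixed sets separated at some time by an interval of diverging length. Windows inside these intervals would realize a finer partition.

*Step 2: two indistinguishable states.* The partition does not align the cones $P=\bar\Theta_1$ and $Q=\bar\Theta_2$. So some fibres meet and, say, $Q_k(y)\not\subset P_k(y)$. Write $B=B_k$. As in Theorem 3, there are $p\in P$ and $q\in Q$ over $y$, with $p_{S_k}=q_{S_k}$, and a direction $v$ at $p_B$ that is feasible for $Q_k(y)$. This direction lies outside the closed cone $\mathcal T$ of feasible directions for $P_k(y)$.

Put $\sigma=e^{-s/2-W/6}$, $\theta=\sigma p$ and $\theta'=\sigma q$. Fix an integer $T$. For $l=1,\dots,T$, let $n_l$ be the time when one fixed control in $B$ reaches log-count $s+W(\frac12+\frac l{4T})$. At these times, as $W\to\infty$:

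- the counts in $B$ have bounded ratios and are much larger than $\sigma^{-2}$;
- the counts in earlier parts are much larger than those in $B$;
- the counts in later parts are $o(\sigma^{-2})$.

In particular, the KL-divergence between $\theta$ and $\theta'$ up to time $n_T$ tends to zero.

*Step 3: an excursion forces stopping.* Work under $\theta$ at a time $n_l$. Let $X_u=G_u/\sqrt{N_u}$, with $X_u=0$ if $N_u=0$. Then
$$f(\lambda)=\tfrac12|z|^2-z\cdot X,\qquad z=\sqrt N\circ(\lambda-\theta).$$
Let $e$ be the unit vector along $\sqrt{N_B}\circ v$. Since the counts in $B$ have bounded ratios, there is a fixed $\mu\in(0,1)$ with $z\cdot e\le\mu|z|$ on $\sqrt{N_B}\circ\mathcal T$.

Suppose that $|X_B-Re|\le1$ and $|X_{B^c}|\le A$, for constants $R$ and $A$. Move from $\theta'$ in the direction $v$ and apply Lemma 1(a). This gives a point of $Q$ with $z_B=Re$ and $z_{B^c}=o(1)$. Hence
$$R_2\le-R^2/2+R+o(1).$$

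Any $\lambda\in P$ with $f(\lambda)\le0$ has $|z|\le2|X|$. The earlier parts have much larger counts, so Lemma 1(a) places $z_B$ within $o(1)$ of $\sqrt{N_B}\circ\mathcal T$. Hence
$$R_1\ge-(\mu R+1)^2/2-A^2/2-o(1).$$
Given $A$ and the threshold, we can fix $R$ so large that $Z_2=R_1-R_2$ exceeds the threshold.

*Step 4: an excursion occurs.* Fix $\delta>0$ and choose $A$ with $\mathbb P[\chi^2_d>A^2]\le\delta$. By Markov's inequality, with probability at least $1-2\delta$ we have $|X_{B^c}|\le A$ at half or more of the times $n_l$.

The vectors $X_B(n_l)$ are independent of the other controls. They are jointly Gaussian with correlations tending to zero, so they converge in total variation to independent standard Gaussian vectors. Each lands within distance one of its target $Re$ with probability at least some $\pi>0$ that does not depend on $T$.

The test therefore stops by time $n_T$ with probability at least $1-2\delta-(1-\pi)^{T/2}-o(1)$. Since the horizon is finite, $\theta$ and $\theta'$ can be replaced by sufficiently close points of $\Theta_1$ and $\Theta_2$. Their error probabilities sum to at least the same quantity. Let $W\to\infty$, then $T\to\infty$, then $\delta\to0$. ∎

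A schedule with bounded count ratios realizes only the one-part partition, which never aligns distinct cones. The proof thus also shows that balanced schedules always fail.

### Proof of Theorem 4(b)

Below, $C$ denotes constants that depend only on the cones.

*Error probability.* Let $\theta\in\Theta_i$ and $j\ne i$, and write $P=\bar\Theta_i$, $Q=\bar\Theta_j$. Put
$$e_k=r+1-k,\qquad\delta_k=\Delta(\theta_{S_k},P_{S_k}\cap Q_{S_k}).$$
The *critical rounds* are $t_0=1$ and $t_k=\delta_k^{-2/e_k}$, for those $k$ with $\delta_k>0$. Apply Lemma 4(b) with $\eta=1/\Lambda$. Take for $\mathcal N$ the first $r$ powers of all critical rounds, over all $j\neq i$.

Count the first two stages as part of round $1$. In round $t$, let
$$g=\min_k\max(t/t_k,\ t_k/t)\le t .$$
For $u\in B_k$ we have $(t-1)^{e_k}\le N_u\le\max(t^{e_k},\lceil\Lambda^2\rceil)$. So with probability at least $1-\alpha$, at all times,
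$$E:=1+\sum_uE_u\le L+C\log\Lambda+C\log(2+\log g). \tag{8}$$

Let $C_1$ be a large constant. If $g\le C_1\Lambda^2$, then (1) and (8) give $Z_j<\beta$, provided $C_0$ is large in terms of $C_1$.

Now let $g>C_1\Lambda^2$. By (8), we can make $E/\sqrt g$ as small as we wish through the choice of $C_1$. Put $\sigma_k=t^{-e_k/2}$. Then $N_u$ is of order $\sigma_k^{-2}$ on $B_k$, and $\sigma_{k-1}\le\sigma_k/\sqrt g$. Writing $\hat\theta$ for the sample means and $\|z\|_N^2=\sum_uN_uz_u^2$, we have
$$f(\lambda)=\tfrac12\|\lambda-\hat\theta\|_N^2-\tfrac12\|\theta-\hat\theta\|_N^2,\qquad\tfrac12\|\theta-\hat\theta\|_N^2=\sum_uE_u . \tag{9}$$

Suppose $Z_j>0$, and let $\lambda$ minimize $f$ on $Q$. Then $f(\lambda)<0$, so
$$\|\lambda-\hat\theta\|_N\le\sqrt{2E},\qquad|\lambda_{S_k}-\theta_{S_k}|\le C\sigma_k\sqrt E .$$
Lemma 1(b) gives $\delta_k\le C\sigma_k\sqrt E$. If $\delta_k>0$, the ratio $\delta_k/\sigma_k=(t/t_k)^{e_k/2}$ is either at least $\sqrt g$ or at most $1/\sqrt g$. The first case is now excluded, so $\delta_k\le\sigma_k/\sqrt g$ for every $k$.

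We construct $\lambda'\in P$, one part at a time, with
$$\lambda'_{S_k}\in P_{S_k},\qquad|\lambda'_{B_k}-\lambda_{B_k}|\le C\sigma_k\sqrt{E/g}. \tag{10}$$
The cones $P_{B_1}$ and $Q_{B_1}$ share the origin and are therefore equal. Take $\lambda'_{B_1}=\lambda_{B_1}$.

For $k>1$, let $\omega\in P_{S_k}\cap Q_{S_k}$ be nearest to $\theta_{S_k}$, and let $y=\omega_{S_{k-1}}$. The fibres over $y$ meet, so they are equal. Both $\lambda_{S_{k-1}}$ and $\lambda'_{S_{k-1}}$ lie within
$$\delta_k+C\sigma_{k-1}\sqrt E\le C\sigma_k\sqrt{E/g}$$
of $y$. Use Lemma 1(a) in $Q_{S_k}$ to move $\lambda_{S_k}$ to a point over $y$. That point belongs to $P_{S_k}$. Use Lemma 1(a) in $P_{S_k}$ to move it to a point over $\lambda'_{S_{k-1}}$. This proves (10).

It follows that $\|\lambda'-\lambda\|_N\le C\sqrt{E/g}$, and (9) gives
$$Z_j\le f(\lambda')-f(\lambda)\le CE/\sqrt g\le1<\beta .$$
So $\beta$ is $\alpha$-safe, with or without the first two stages.

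*Termination.* Let $\delta>0$ be the distance from $\theta$ to the other hypotheses. By (9),
$$f(\lambda)\ge\tfrac14\|\lambda-\theta\|_N^2-2\sum_uE_u .$$
At the end of a round $t\ge\lceil\Lambda^2\rceil$, the counts are deterministic and at least $t$. Therefore
$$\mathbb P_\theta[\tau>d\,t^r]\le\mathbb P[\chi_d^2>t\delta^2/4-\beta].$$
Thus $\tau<\infty$ almost surely. Moreover, for fixed $\theta$, $\mathbb E_\theta[\tau^2]$ is bounded by a polynomial in $\Lambda$.

*Optimality.* Fix a small $\epsilon>0$. Let $\mathcal E$ be the event that every sample mean based on at least $m_0$ observations is within $\epsilon$ of its expectation. Then $\mathbb P_\theta[\mathcal E^c]\le2d\,e^{-m_0\epsilon^2/2}$. By Cauchy–Schwarz, $\mathbb E_\theta[\tau\mathbf 1_{\mathcal E^c}]\to0$ as $\alpha\to0$.

On $\mathcal E$ we have $\hat r=i$. The function
$$\psi(\vartheta,q)=\min_{m\ne i}\inf_{\lambda\in\Theta_m}\Big(\tfrac12\sum_uq_u(\vartheta_u-\lambda_u)^2\Big)^{1/2}$$
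is $1$-Lipschitz in $\vartheta$ for the sup norm. Hence $\psi(\hat\theta,q)\ge\sqrt{D^*(\theta)}-3\epsilon$ throughout the second stage. After step $s$ of that stage, $n\le s+d(m_0+1)$, and (9) gives
$$Z_i\ge s\big(\sqrt{D^*(\theta)}-3\epsilon\big)^2-n\epsilon^2/2 .$$
Since $\beta\sim L$ and $m_0=o(L)$, for small $\alpha$ the test stops during this stage on $\mathcal E$. Thus
$$\limsup_{\alpha\to0}\frac{\mathbb E_\theta[\tau]}L\le\frac1{(\sqrt{D^*(\theta)}-3\epsilon)^2-\epsilon^2/2}.$$
Let $\epsilon\to0$ and combine with [1, Lemma 1]. ∎

## Appendix C

Write $\bar N_u=\max(N_u,1)$. For $B\subset\mathcal U$, let $N^+$ and $N^-$ be the largest and smallest values of $\bar N_u$ on $B$.

**Lemma 4.** *Fix $\theta\in\Omega$, $\alpha\in(0,1)$, $\eta\in(0,1]$ and a finite nonempty set $\mathcal N\subset(0,\infty)$. With probability at least $1-\alpha$, for every vector of counts and every nonempty $B$,*
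$$\text{(a)}\quad\sum_{u\in B}E_u\le(1+\eta)\big(L+\ell(N^+)\big)+C\log\frac{2+\log(N^+/N^-)}\eta,$$
$$\text{(b)}\quad\sum_{u\in B}E_u\le(1+\eta)L+C\sum_{u\in B}\log\frac{2+\min_{\nu\in\mathcal N}|\log(\bar N_u/\nu)|}\eta .$$
*The constant $C$ depends only on $d$ and $|\mathcal N|$.*

*Proof.* Let $\zeta=(1+\eta)^{1/3}$. For $k\ge0$, let $V_{u,k}$ be the maximum of $E_u$ over counts in $[\zeta^k,\zeta^{k+1})$, or zero if there are none.

If $V_{u,k}>t>0$, then for some $s\ne0$ and some $N\ge\zeta^k$,
$$sG_u-ND_u(\theta_u\|\theta_u+s)>tN\zeta^{-k-1}.$$
The exponential of the left side is a mean-one martingale in $N$. For fixed $s$, Ville's inequality bounds the probability of this event by $e^{-t/\zeta}$.

For $s$ of a given sign these events are nested, since each says that $\sup_{N\ge\zeta^k}\operatorname{sign}(s)G_u/N$ exceeds some level. Hence
$$\mathbb P[V_{u,k}>t]\le2e^{-t/\zeta},\qquad\mathbb E\,e^{V_{u,k}/\zeta^2}\le1+\frac2{\zeta-1}.$$

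Let $\pi$ be a probability distribution on index vectors $k=(k_u)_{u\in B}$. We use independence across controls, Markov's inequality and a union bound. Except with probability $2^{-d-1}\alpha$, for all $k$,
$$\sum_{u\in B}V_{u,k_u}\le\zeta^2\big[L+\log(1/\pi_k)+C\log(2/\eta)\big].$$
For (a) and (b) respectively, take
$$\pi_k\propto(1+\max k)^{-\zeta}(1+\max k-\min k)^{-d-1},\qquad\pi_k\propto\prod_{u\in B}\sum_{\nu\in\mathcal N}\big(1+|k_u-\log_\zeta\nu|\big)^{-2}.$$
The normalizing sums are at most $C/\eta$ and $C$. Substitute $k_u=\lfloor\log_\zeta\bar N_u\rfloor$, use $1/\log\zeta\le C/\eta$, and take a union bound over $B$ and the two choices of $\pi$. ∎
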